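# A square-root law for hyperplane activation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized intersection cuts come from a simplicial cone on which $h$ further hyperplanes of the linear relaxation have been activated. We estimate what these hyperplanes are worth when the program is translated at random relative to the lattice, and the basis, the hyperplanes and the lattice-free set may be chosen anew for each cut. Let there be $n$ variables and $m>n$ constraints, with $m$ polynomial in $n$, and let $h\le k:=\min\{m-n,n\}$. Suppose that all constraints are tight at the LP optimum. Then for most translations one round of cuts closes a fraction $\sqrt{(h+1)/k}$ of the integrality gap, up to a factor polylogarithmic in $n$. For $h\ge\sqrt k$ this is best possible up to such a factor, even if arbitrary valid inequalities may be activated. With the same precision, the worst-case fraction for standard intersection cuts ($h=0$) lies between $k^{-1/3}$ and $k^{-1/4}$, and it is $n^{-1/2}$ when $m$ is unrestricted. For an arbitrary polyhedron and most translations, one round gives at least the bound obtained by restricting the integer variables to multiples of $1/q$, where $1/q$ is the guaranteed fraction.

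## 1 Introduction

We study a mixed integer program together with its translates,

$$\min\{cx: Ax\ge b,\ x\in\Lambda+f\},\qquad \Lambda:=\mathbb Z^p\times\mathbb R^{n-p}. \tag{MIP$_f$}$$

Here $A$ is an $m\times n$ matrix of rank $n$ with rows $a_i$, and any bounds on the variables are among these rows. We assume that $m>n$ and that $cx$ has a finite minimum $z_{LP}$ on $P:=\{x:Ax\ge b\}$. The vector $f$ is the *shift*. Shifting the lattice by $f$ amounts to replacing $b$ with $b-Af$. We put

$$k:=\min\{m-n,\ n\}.$$

The program is called *conic* if some point satisfies all $m$ constraints with equality, as happens when one keeps only the constraints tight at a degenerate optimal vertex.

A standard intersection cut [4] uses $n$ constraints of $P$ and a lattice-free convex set $S$. Balas and Margot [6] proposed to activate more hyperplanes before intersecting edges with the boundary of $S$, in order to reach deep cuts without recursion. They gave conditions under which the new cuts dominate the old ones. Activation is expensive, since the number of intersection points can grow exponentially with the number $h$ of hyperplanes. This led Kazachkov, Nadarajah, Balas and Margot [17] to partial activation and to *tilted* hyperplanes, which are valid for $P$ but need not be rows of the system. The question addressed here is how much strength a given $h$ can deliver.

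The two ends of the scale are understood qualitatively. When $S$ is a split, nothing has to be activated, provided that infeasible bases are allowed [1, 7]. For other sets this fails [1, 5, 11]. At the other end, Doignon's theorem [13] implies that $2^n-1$ constraints determine the optimum of a pure integer program. The closest quantitative results [2, 8] fix one corner relaxation and compare families of sets $S$ on it, and [9] makes such a comparison with a random fractional point. These papers do not measure the loss caused by discarding constraints.

We measure this loss against the optimum of the mixed integer program itself. For conic programs with polynomially many constraints, and for $\sqrt k\le h\le k$, the fraction of the gap that can be guaranteed for most shifts is $\sqrt{h/k}$, up to logarithms. So $k/\operatorname{polylog}n$ activations come within a polylogarithmic factor of all valid cuts. By contrast, the intersection of all of Gomory's corner polyhedra [14] can be weaker by a factor of order $k^{1/4}$.

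Several tools are borrowed. The symmetric region around a point of $P$ goes back to Macbeath [19]. The lattice enters through the conjecture of Kannan and Lovász [15], in the form proved by Reis and Rothvoss [21]. Hyperplanes are weighted by an optimal design in the sense of Kiefer [18], and a related comparison of ellipsoids with volumes appears in [20]. They are selected by the determinant averaging behind volume sampling [3, 12]. The examples use Kashin's subspaces [16].

Section 2 defines the cuts and relates them to lattice coverings. Section 3 shows how to choose the hyperplanes. Section 4 contains the main result, Theorem 7, which holds for every polyhedron. Sections 5 and 6 give matching examples for ordinary and for tilted hyperplanes. Section 7 treats standard intersection cuts and shows that some shifts must be excluded.

## 2 Cuts of level $h$ and lattice coverings

Throughout, $K$ denotes a positive absolute constant whose value may change between occurrences. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. A random shift is uniform in $[0,1)^n$. The slacks are $s_i(x):=a_ix-b_i$.

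**Definition.** A *relaxation of level $h$* is a polyhedron $C=\{x:s_i(x)\ge0,\ i\in I\}$, where $I$ consists of $n$ linearly independent rows and at most $h$ others. A *cut of level $h$* for the shift $f$ is an inequality valid for $C\setminus\operatorname{int}S$, where $C$ is such a relaxation and $S$ is a closed convex set with no point of $\Lambda+f$ in its interior.

The basis need not be feasible. In [6] the set $S$ only has to avoid the feasible points of the program. We require it to avoid $\Lambda+f$, since otherwise the constraints that were not activated could be hidden in $S$.

Let $z(f)$ be the value of (MIP$_f$). Let $z_h(f)$ be the infimum of $cx$ over the points of $P$ that satisfy all cuts of level $h$. Let $\bar z_h(f)$ be the infimum of $cx$ over

$$P\cap\bigcap_C\overline{\operatorname{conv}}\,\big(C\cap(\Lambda+f)\big), \tag{1}$$

where $C$ ranges over the relaxations of level $h$. With $\inf\emptyset=+\infty$, we have

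$$z_{LP}\le z_h(f)\le\bar z_h(f)\le z(f).$$

For $h=0$, the set (1) is the intersection of all corner polyhedra. Our guarantees concern $z_h$. Our examples concern $\bar z_h$, so they also cover any strengthening that uses only integrality and the constraints of $C$.

Below, *symmetric* means symmetric about the origin.

**Proposition 1.** *Let $M\subset\mathbb R^n$ be compact, convex and symmetric, and let $L\subseteq\mathbb R^n$ satisfy $L+\frac12M=\mathbb R^n$. Then for all $x$ and $f$, the point $x$ lies in the closed convex hull of $(x+M)\cap(L+f)$.*

*Proof.* Given a linear function $\alpha$, let $y$ minimize it on $\frac12M$. There is a point $z\in L+f$ in $x+y+\frac12M\subseteq x+M$. The maximum of $\alpha$ on $\frac12M$ is $-\alpha y$, so $\alpha z\le\alpha x$. Hence no hyperplane strictly separates $x$ from the given set. □

For a full-rank lattice $L$ and a convex body $Q$, the covering radius $\mu(L,Q)$ is the least $t$ such that $L+tQ$ is the whole space. We use the following known result.

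**Theorem 2** (Reis and Rothvoss [21, Theorem 3]). *For a full-rank lattice $L$ and a convex body $Q$ in $\mathbb R^p$,*

$$\mu(L,Q)\le K\log^3(2p)\,\max_V\left(\frac{\det(\Pi_VL)}{\operatorname{vol}(\Pi_VQ)}\right)^{1/\dim V}.$$

*Here $\Pi_V$ is the orthogonal projection on $V$, and $V$ ranges over the nonzero subspaces for which $\Pi_VL$ is a lattice.*

## 3 Choosing the hyperplanes to be activated

In this section $g_1,\dots,g_m$ are column vectors spanning $\mathbb R^n$, and

$$Q:=\{y:|g_i^Ty|\le1,\ i=1,\dots,m\}.$$

They will later be scaled rows of $A$. We fix $0\le h\le k$ and a surjective linear map $\Pi:\mathbb R^n\to\mathbb R^d$, $d\ge1$. For $w\in\mathbb R^m_+$ put

$$H(w):=\sum_iw_ig_ig_i^T,\qquad \Gamma(w):=\Pi H(w)^{-1}\Pi^T,\qquad D(w):=(\det\Gamma(w))^{1/(2d)}.$$

We call $w$ a *design* if $\sum_iw_i\le1$ and $H(w)$ is nonsingular. The ellipsoid $\{y:y^TH(w)y\le1\}$ then contains $Q$. Its image under $\Pi$ has the volume of a ball of radius $D(w)$.

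We first find a good design on all the hyperplanes.

**Proposition 3.** *There is a design $w$ with $\sum_iw_i=1$ and*

$$D(w)\le K\sqrt{d\,\min\{d,\log 2m\}}\ \operatorname{vol}(\Pi Q)^{1/d}.$$

*Proof.* Minimize $\log\det\Gamma(w)-\frac dn\log\det H(w)$ over the designs with $\sum_i w_i=1$. The first term is bounded below, and the second tends to $+\infty$ as $H(w)$ becomes singular. So the minimum is attained.

Let $H,\Gamma$ be the matrices at a minimizer $w$, and put $T:=H^{-1}\Pi^T\Gamma^{-1/2}$. The partial derivative of the objective in $w_i$ is $-\xi_i$, where

$$\xi_i:=|T^Tg_i|^2+\tfrac dn\,g_i^TH^{-1}g_i .$$

Since $T^THT$ is the $d\times d$ identity, $\sum_iw_i\xi_i=2d$. Moving $w$ toward the $i$-th unit vector cannot decrease the objective. Hence $\xi_i\le2d$, and so $|T^Tg_i|^2\le2d$ for all $i$.

Let $Y:=\{u\in\mathbb R^d:Tu\in Q\}$. From $\Pi T=\Gamma^{1/2}$ we get

$$D(w)\operatorname{vol}(Y)^{1/d}\le\operatorname{vol}(\Pi Q)^{1/d}.$$

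We bound the volume of $Y$ in two ways. First, $Y$ contains the ball of radius $1/\sqrt{2d}$, hence a cube of side $\sqrt2/d$. Second, let $u$ be a centered Gaussian vector with independent coordinates of variance $\sigma^2=1/(4d\log4m)$. Each event $|g_i^TTu|>1$ has probability at most $1/(2m)$, so $u\in Y$ with probability at least $\frac12$. Bounding the density by its maximum gives $\operatorname{vol}Y\ge\frac12(2\pi\sigma^2)^{d/2}$. These two bounds prove the claim. □

The next step discards all but $n+h$ hyperplanes. It is the source of the square root.

**Proposition 4.** *For each design $w$ with $\sum_iw_i=1$ there is a design $w'$ with at most $n+h$ nonzero entries and*

$$D(w')^2\le2e\,\frac{k+d}{h+d}\,D(w)^2.$$

*Proof.* Change coordinates so that $\Pi$ keeps the first $d$ of them. This does not change $\Gamma$. For an $n\times n$ matrix $H$, let $H^\circ$ be its principal submatrix on the other $n-d$ coordinates, with determinant $1$ if $d=n$. If $H$ is positive definite, then

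$$\det(\Pi H^{-1}\Pi^T)=\det H^\circ/\det H. \tag{2}$$

Suppose first that $m\le2n$, so that $k=m-n$. Let $w_I$ be $w$ with the entries outside $I$ set to zero. Summing over all $I$ of size $n+h$, the Cauchy–Binet formula gives

$$\sum_I\det H(w_I)=\binom kh\det H(w),\qquad \sum_I\det H(w_I)^\circ=\binom{k+d}{h+d}\det H(w)^\circ .$$

All terms are nonnegative. By (2), some $w'=w_I$ is a design with

$$\det\Gamma(w')\le\det\Gamma(w)\prod_{j=1}^d\frac{k+j}{h+j}.$$

Now suppose that $m>2n$, so that $k=n$. Draw $N:=n+h$ indices independently with distribution $w$, and let $w'$ be the vector of their relative frequencies. The same formula gives

$$\mathbb E\det H(w')=\frac{N!}{N^n\,h!}\det H(w),\qquad \mathbb E\det H(w')^\circ=\frac{N!}{N^{n-d}(h+d)!}\det H(w)^\circ .$$

So some outcome is a design with $\det\Gamma(w')\le\det\Gamma(w)\prod_{j=1}^d\frac{N}{h+j}$.

In both cases each numerator is at most $2(k+d)$. Also $h+j\ge\frac jd(h+d)$, so $\prod_j(h+j)\ge((h+d)/e)^d$. □

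A linear cut controls a weighted sum of slacks. We therefore have to replace the ellipsoid by the unit ball of a seminorm of the form

$$\|y\|_\omega:=\sum_i\omega_i|g_i^Ty|,\qquad \omega\ge0,\quad\sum_i\omega_i\le1. \tag{3}$$

We denote this unit ball by $B_\omega$.

**Proposition 5.** *Let $w'$ be a design with support $I$. There is an $\omega$ as in (3), supported in $I$, with*

$$\operatorname{vol}(\Pi B_\omega)^{1/d}\le K\sqrt{\log(2|I|)/d}\ D(w').$$

*Proof.* Write $H=H(w')$, $\Gamma=\Gamma(w')$ and $r_i:=w'_i\,\Gamma^{-1/2}\Pi H^{-1}g_i$. Then

$$\Gamma^{-1/2}\Pi y=\sum_{i\in I}(g_i^Ty)\,r_i,\qquad \sum_{i\in I}|r_i|^2/w'_i=d.$$

By the Cauchy–Schwarz inequality, $\sum_i|r_i|\le\sqrt d$. Take $\omega_i:=|r_i|/\sqrt d$. Then

$$\Gamma^{-1/2}\Pi B_\omega\subseteq\sqrt d\,Z,\qquad Z:=\operatorname{conv}\{\pm r_i/|r_i|:r_i\ne0\}.$$

The set $Z$ is the convex hull of at most $2|I|$ unit vectors. The mean of its support function over the unit sphere is therefore at most $K\sqrt{\log(2|I|)/d}$. By Urysohn's inequality, $Z$ has at most the volume of a ball of that radius. The unit ball has volume at most $(K/\sqrt d)^d$, so $\operatorname{vol}(Z)^{1/d}\le K\sqrt{\log(2|I|)}/d$. □

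We now let the lattice choose $\Pi$. Define

$$\rho:=\min\left\{\sqrt{\frac{k\log 2m}{h+1}},\ \ k^{1/3}\sqrt{\log2m},\ \ \sqrt n\right\}. \tag{4}$$

**Theorem 6.** *Let $0\le h\le k$, and suppose that $\Lambda+Q\ne\mathbb R^n$. Put $R:=K_0\,\rho\log^{7/2}(2n)$, where $K_0$ is a sufficiently large absolute constant. There are a set $I$ of at most $n+h$ indices whose vectors span $\mathbb R^n$, and an $\omega$ as in (3) supported in $I$, such that for all $x\in\mathbb R^n$ and $0<\eta\le1$,*

$$\Pr_f\big[\,\|z-x\|_\omega\le\eta/R\ \text{ for some }z\in\Lambda+f\,\big]\le\eta .$$

*Proof.* It is enough to find $I$, $\omega$ and a surjective linear map $\Pi':\mathbb R^n\to\mathbb R^{d'}$, $d'\ge1$, with

$$\Pi'\Lambda\subseteq\mathbb Z^{d'},\qquad\operatorname{vol}(\Pi'B_\omega)^{1/d'}\le R. \tag{5}$$

Indeed, $\Pi'$ is then an integer matrix of full row rank, so $\Pi'(f-x)$ is uniform modulo $\mathbb Z^{d'}$. The event in the theorem puts this point in $\mathbb Z^{d'}+(\eta/R)\Pi'B_\omega$. That has probability at most $\eta^{d'}\le\eta$.

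The projection of $Q$ on the first $p$ coordinates has covering radius greater than $1$ with respect to $\mathbb Z^p$. Apply Theorem 2 to it, and identify the resulting projected lattice with $\mathbb Z^d$. This gives a linear map $\Pi:\mathbb R^n\to\mathbb R^d$ with

$$\Pi\Lambda=\mathbb Z^d,\qquad\operatorname{vol}(\Pi Q)^{1/d}\le K\log^3(2n).$$

Propositions 3, 4 and 5 now give $I$ and $\omega$ with

$$\operatorname{vol}(\Pi B_\omega)^{1/d}\le K\log^{7/2}(2n)\,\sqrt{\min\{d,\log2m\}\,\frac{k+d}{h+d}}. \tag{6}$$

Since $h\le k$, the expression under the root is at most $2k\log(2m)/(h+1)$. It is also at most $k+d\le2n$. If $d\ge k^{1/3}$, it is at most $2k^{2/3}\log2m$ as well. Thus (5) holds with $\Pi'=\Pi$, except possibly when $d<k^{1/3}$ and $\rho$ is the middle term of (4).

In that case we use a split. Let $w$ be the design of Proposition 3. By Minkowski's theorem there is a nonzero $\pi\in\mathbb Z^d$ with $\pi^T\Gamma(w)\pi\le d\,D(w)^2$. Put $\Pi':=\pi^T\Pi$. Since $Q$ lies in the ellipsoid of $w$,

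$$\beta:=\max_{y\in Q}\Pi'y\le\sqrt d\,D(w)\le K\,k^{1/3}\sqrt{\log2m}\,\log^3(2n).$$

A basic optimal solution of the dual linear program writes $\Pi'=\sum_{i\in I}\lambda_ig_i^T$, where $I$ is a basis and $\sum_i|\lambda_i|=\beta$. With $\omega_i:=|\lambda_i|/\beta$ we get $\Pi'B_\omega\subseteq[-\beta,\beta]$, and (5) follows. □

## 4 The strength of a single round

For real $q\ge1$, let

$$z^{[q]}:=\sup_{f'}\ \inf\{cx:x\in P\cap(q^{-1}\Lambda+f')\}.$$

Thus $z^{[q]}$ is at least the value of the program whose integer variables are only required to be multiples of $1/q$, and the same is true for each translate of that program. The following is our main result.

**Theorem 7.** *Let $0\le h\le k$ and $0<\varepsilon<1$. With $\rho$ as in (4) and $K_0$ as in Theorem 6, put*

$$q:=20K_0\,\varepsilon^{-1}\rho\,\log^{7/2}(2n).$$

*Then $z_h(f)\ge z^{[q]}$ for all $f$ in a subset of $[0,1)^n$ of measure at least $1-\varepsilon$.*

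*Proof.* Fix a real number $\gamma<z^{[q]}$ and a nonempty compact convex set $X\subseteq\{x\in P:cx\le\gamma\}$. Choose $f'$ such that the infimum of $cx$ over $P\cap(q^{-1}\Lambda+f')$ exceeds $\gamma$.

(a) *One point.* Let $x\in X$, and consider

$$M_\delta:=\{y:|a_iy|\le s_i(x)+\delta,\ i=1,\dots,m\}.$$

These sets are compact, and $x+M_0\subseteq P$. The point $x$ is not in the closed convex hull of $P\cap(q^{-1}\Lambda+f')$. By Proposition 1, $\Lambda+\frac q2M_0\ne\mathbb R^n$. As $\Lambda$ is closed and $M_\delta$ decreases to $M_0$, we also have $\Lambda+\frac q2M_\delta\ne\mathbb R^n$ for some $\delta>0$.

Put $\sigma_i:=s_i(x)+\delta$ and $g_i^T:=2a_i/(q\sigma_i)$, so that $Q=\frac q2M_\delta$. Take $I$ and $\omega$ from Theorem 6, and let $C$ be the relaxation of level $h$ given by $I$. Define

$$\ell_x(y):=\sum_{i\in I}\omega_i\frac{s_i(y)}{\sigma_i},\qquad S_x:=\{y:\|y-x\|_\omega\le10/q\}.$$

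The affine function $\ell_x$ is nonnegative on $C$, and $\ell_x(x)\le1$. If $y\in C$ and $\ell_x(y)<4$, then

$$\|y-x\|_\omega=\frac2q\sum_{i\in I}\omega_i\frac{|s_i(y)-s_i(x)|}{\sigma_i}\le\frac2q\big(\ell_x(y)+\ell_x(x)\big)<\frac{10}q .$$

So $\ell_x\ge4$ is valid for $C\setminus\operatorname{int}S_x$. We have $10/q=\eta/R$ with $\eta=\varepsilon/2$. By Theorem 6, the set $S_x$ meets $\Lambda+f$ with probability at most $\varepsilon/2$. For all other shifts, $\ell_x\ge4$ is a cut of level $h$.

(b) *All points of $X$.* The open sets $\{y:\ell_x(y)<2\}$ cover $X$. Choose a finite subcover, indexed by $x_1,\dots,x_N$. Then $\max_{y\in X}\min_j\ell_{x_j}(y)<2$. By the minimax theorem there are weights $\theta_j\ge0$ with sum $1$ such that

$$\sum_j\theta_j\ell_{x_j}(y)<2\quad\text{for all }y\in X. \tag{7}$$

None of these choices depends on $f$.

Call $j$ *bad* if $S_{x_j}$ meets $\Lambda+f$. The expected weight of the bad indices is at most $\varepsilon/2$. By Markov's inequality, this weight is below $\frac12$ with probability at least $1-\varepsilon$. For such a shift, a point $y\in P$ that satisfies all cuts of level $h$ has $\sum_j\theta_j\ell_{x_j}(y)\ge2$. By (7), $y\notin X$.

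(c) *Passage to the limit.* If $\{x\in P:cx<z^{[q]}\}$ is empty, there is nothing to prove. Otherwise it is the union of an increasing sequence of sets $X$ as above. Each of them is cut off on a set of shifts of measure at least $1-\varepsilon$. The shifts that belong to infinitely many of these sets also have measure at least $1-\varepsilon$, and they satisfy $z_h(f)\ge z^{[q]}$. □

The cuts in this proof fit the framework of [6]. The inequality $\ell_x\ge4$ holds at all points of $C$ on $\operatorname{bd}S_x$, and $\ell_x$ is nondecreasing along every ray of $C$. It is violated at a vertex of $C$ that minimizes $\ell_x$. For $h=0$ it is implied by the standard intersection cut from $C$ and $S_x$, together with the constraints of $C$.

**Corollary 8.** *Let the program be conic, and let $h,\varepsilon,q$ be as in Theorem 7. On a set of shifts of measure at least $1-\varepsilon$,*

$$z_h(f)-z_{LP}\ \ge\ \frac1q\,\sup_{f'}\big(z(f')-z_{LP}\big)\ \ge\ \frac1q\big(z(f)-z_{LP}\big).$$

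*Proof.* Let $v$ be the apex of $P$, so that $z_{LP}=cv$. The map $x\mapsto v+q(x-v)$ preserves $P$, multiplies $cx-z_{LP}$ by $q$, and takes the translates of $q^{-1}\Lambda$ onto those of $\Lambda$. Hence $q(z^{[q]}-z_{LP})=\sup_{f'}(z(f')-z_{LP})$. □

## 5 Cones on which the square root is attained

Our examples are Chebyshev approximation problems in which some of the coefficients must be integers. They have only linearly many constraints.

For a subspace $W\subseteq\mathbb R^{2r}$ and $J\subseteq\{1,\dots,2r\}$, let $W_J$ be the space of vectors of $W$ supported in $J$.

**Proposition 9.** *There is an absolute constant $\kappa>0$ with the following property. For all sufficiently large $r$ and all $1\le d\le r/16$, there are rational matrices $G$ of size $2r\times r$ and rank $r$, and $U$ of size $2r\times d$, such that, with $W:=\ker G^T$:*

*(i) $\|\lambda\|_1\ge\kappa\sqrt r\,|\lambda|$ for all $\lambda\in W$;*

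*(ii) the columns of $U$ lie in $W$, and its singular values lie in $[\frac12,2]$;*

*(iii) $\|\Pi_{W_J}U\|_F^2\le2dj/r+6$ whenever $j\ge0$ and $|J|\le r+j$.*

*Proof.* Kashin's theorem [16] provides an $r$-dimensional subspace $W$ satisfying (i). After halving $\kappa$, the property survives small perturbations of $W$. We may therefore assume that $W=\ker G^T$, where $G$ is rational and has no vanishing $r\times r$ minor. Then $\dim W_J=\max\{|J|-r,0\}$.

Let the columns of $\sqrt r\,U$ be independent standard Gaussian vectors in $W$. The standard bounds on Gaussian singular values place those of $U$ in $[\frac58,\frac{11}8]$ with probability at least $1-2e^{-r/128}$.

The variable $r\|\Pi_{W_J}U\|_F^2$ is chi-square with $\nu=d\dim W_J$ degrees of freedom, and $\Pr[\chi^2_\nu\ge2\nu+3t]\le e^{-t}$. Take $t=2r$. A union bound shows that (iii) holds with strict inequality for all $J$, with probability at least $1-4^re^{-2r}$.

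For large $r$, some $U$ has both properties. A nearby rational matrix with columns in $W$ satisfies (ii) and (iii). □

Given $k\le n$ with $k$ large, put $r:=\lfloor k/3\rfloor$. For $d\le r/16$ and a rational lattice $L\subset\mathbb R^d$ of full rank, consider

$$\min\{t:\ -t\le(Uu+Gv)_i\le t,\ \ i=1,\dots,2r,\ \ u\in L+f,\ v\in\mathbb R^r,\ t\in\mathbb R\}. \tag{8}$$

Written in a basis of $L$, this is a conic program of the form (MIP$_f$), with $f$ uniform modulo $L$ and $z_{LP}=0$. It has $n':=d+r+1\le n$ variables and $4r\le n'+k$ constraints.

We add $n-n'$ nonnegative continuous variables of cost zero, and repeat rows until there are $n+k$ constraints. Every basis contains the bounds on the new variables, and thus exactly $n'$ rows of (8). In what follows the new variables are kept at zero and omitted.

The vectors $Uu$ and $Gv$ are orthogonal. Hence (ii) gives

$$z(f)\ge\frac{\min\{|u|:u\in L+f\}}{2\sqrt{2r}}. \tag{9}$$

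By Farkas' lemma, each inequality valid for the linear relaxation of (8) can be written as

$$\alpha t+\lambda^T(Uu+Gv)+\alpha_0\ge0,\qquad\alpha\ge\|\lambda\|_1,\quad\alpha_0\ge0.$$

We call $\lambda$ a *multiplier* of the inequality. For a row of (8) we take a signed unit vector.

**Proposition 10.** *Let $C$ be defined by finitely many such inequalities, and let $W'$ be the intersection of $W$ with the span of their multipliers. Suppose that a random vector $u$, with finitely many values in $L+f$, satisfies $\mathbb Eu=0$ and $\mathbb E|\Pi_{W'}Uu|\le\beta$. Then*

$$(u,v,t)=\Big(0,\ 0,\ \frac{2\beta}{\kappa\sqrt r}\Big)$$

*is a convex combination of points of $C$ whose first component is in $L+f$.*

*Proof.* Let $Z$ be the convex hull of $0$ and the vectors $\pm\lambda/\|\lambda\|_1$, taken over the nonzero multipliers. Let $\psi(y):=\max_{\lambda\in Z}\lambda^Ty$. This is a seminorm, and every point with $t\ge\psi(Uu+Gv)$ belongs to $C$. By linear programming duality and (i),

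$$\min_v\psi(Uu+Gv)=\max_{\lambda\in Z\cap W}\lambda^TUu\le\frac{|\Pi_{W'}Uu|}{\kappa\sqrt r}.$$

Let $v(u)$ attain the minimum, and let $\bar v:=\mathbb Ev(u)$. Since $\mathbb Eu=0$, convexity gives $\psi(G\bar v)\le\beta/(\kappa\sqrt r)$. The points

$$\big(u,\ \ v(u)-\bar v,\ \ \psi(Uu+Gv(u))+\psi(G\bar v)\big)$$

lie in $C$. Their mean is $(0,0,t)$ with $t\le2\beta/(\kappa\sqrt r)$. Raising the last coordinate of each by the same amount proves the claim. □

**Theorem 11.** *For all $k\le n$ with $k$ sufficiently large, there is a rational conic program with $n$ variables and $n+k$ constraints that has the following property. Outside a set of shifts of measure at most $e^{-\sqrt k/K}$, the gap $z(f)-z_{LP}$ is positive and finite, and for all $h\ge0$,*

$$\bar z_h(f)-z_{LP}\le K\sqrt{\frac{h+\sqrt k}{k}}\ \big(z(f)-z_{LP}\big).$$

*Proof.* Take (8) with $d:=\lceil\sqrt r\,\rceil$ and $L:=\mathbb Z^d$. The squared distance from $f$ to $\mathbb Z^d$ is a sum of $d$ independent variables in $[0,\frac14]$ with mean $\frac1{12}$. By Hoeffding's inequality it is at least $d/24$, except with probability at most $e^{-d/18}$. In that case (9) gives $z(f)\ge\sqrt{d/(192r)}$.

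Now fix any $f$ and any relaxation $C$ of level $h$. Its rows involve a set $J$ of at most $r+d+1+h$ indices, and $W'=W_J$. By (iii) and $d^2\ge r$,

$$\|\Pi_{W'}U\|_F^2\le10\,d(h+d)/r.$$

Choose the coordinates of $u\in\mathbb Z^d+f$ independently, each with mean zero and supported on two consecutive values. Each has variance at most $\frac14$. Therefore

$$\mathbb E|\Pi_{W'}Uu|\le\tfrac12\|\Pi_{W'}U\|_F\le\beta:=2\sqrt{d(h+d)/r}.$$

The number $\beta$ does not depend on $C$. By Proposition 10, the point $(0,0,2\beta/(\kappa\sqrt r))$ of $P$ lies in the set (1). Hence $\bar z_h(f)\le K\sqrt{d(h+d)}/r$. Dividing by the lower bound on $z(f)$ gives the result. □

## 6 Tilted hyperplanes

A tilted hyperplane can combine all the rows of $A$, so it might be worth much more than a single row. In the worst case it is not, when $h\ge\sqrt k$.

Define $\tilde z_h(f)$ like $\bar z_h(f)$, but let $C$ in (1) consist of a basis of $A$ and any $h$ inequalities valid for $P$. Then $\bar z_h\le\tilde z_h\le z$.

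We need a lattice with no favorable subspace. Thunder's mean value formula [23], with the estimate of Shapira and Weiss [22], gives the following for large $d$ and $1\le j<d$. In a Haar-random lattice of determinant $1$ in $\mathbb R^d$, the expected number of primitive sublattices of rank $j$ and determinant at most $s$ is at most $(K/d)^{j(d-j)/2}s^d$.

For each $j$, choose $s$ so that this bound is $2^{-d}$. Some lattice then has no such sublattice of any rank. Let $L$ be its dual. The dual of a projected lattice $\Pi_VL$ is $L^*\cap V$, so

$$\det L=1,\qquad\det(\Pi_VL)^{1/j}\le K\,d^{-(1-j/d)/2}\quad(j=\dim V) \tag{10}$$

whenever $\Pi_VL$ is a lattice. Since $SL_d(\mathbb Q)$ is dense in $SL_d(\mathbb R)$, we may take $L$ rational after changing $K$.

**Theorem 12.** *For all $k\le n$ with $k$ sufficiently large, and each $h\ge0$, there is a rational conic program with $n$ variables and $n+k$ constraints, depending on $h$, that has the following property. Outside a set of shifts of measure at most $e^{-\sqrt k/K}$, the gap is positive and finite, and*

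$$\tilde z_h(f)-z_{LP}\le K\log^5k\ \sqrt{\frac{h+\sqrt k}{k}}\ \big(z(f)-z_{LP}\big).$$

*Proof.* Put

$$j_0:=h+\lceil\sqrt r\,\rceil,\qquad d:=\lceil2j_0\log^2r\rceil,\qquad\theta:=\sqrt{\frac{10d^2}{rj_0}}.$$

Then $r^{-1/2}\le\theta\le K\log^2r\,\sqrt{j_0/r}$ and $\theta\sqrt d\ge1$. If $\theta>1$, the asserted factor is at least $1$, and the program of Theorem 11 will do. So assume $\theta\le1$, which implies $d\le r/16$.

Take (8) with a lattice satisfying (10). A ball of radius $\sqrt d/K$ has volume at most $2^{-d}$. By (9), we have $z(f)\ge\sqrt{d/r}/K$ except with probability at most $2^{-d}$.

Let $C$ consist of a basis and $h$ valid inequalities. The basis involves a set $J$ of at most $r+d+1$ indices, so $\|\Pi_{W_J}U\|_F^2\le10d^2/r$ by (iii). Thus $\Pi_{W_J}U$ has at most $j_0$ singular values above $\theta$. The space $W'$ contains $W_J$ with codimension at most $h$, so $F:=\Pi_{W'}U$ differs from $\Pi_{W_J}U$ by a matrix of rank at most $h$. It follows that $F$ has at most $2j_0$ singular values above $\theta$, and by (ii) none above $2$. Hence $|Fu|\le1$ on a symmetric ellipsoid $E$ that has $2j_0$ semiaxes of length $\frac12$ and all others of length $1/\theta$.

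We bound $\mu(L,E)$ by Theorem 2. By interlacing, a $j$-dimensional projection of $E$ has at least the volume of the ellipsoid on its $j$ shortest semiaxes. Together with (10), this gives

$$\left(\frac{\det\Pi_VL}{\operatorname{vol}\Pi_VE}\right)^{1/j}\le K\sqrt j\ d^{-(1-j/d)/2}\ \theta\,(2/\theta)^{\min\{1,\,2j_0/j\}}.$$

If $j\ge2j_0\log r$, the last factor is bounded by a constant, and the right side is at most $K\theta\sqrt d$. Otherwise $j\le d/\log r$, so $d^{j/(2d)}\le\sqrt e$. The right side is then at most $K\le K\theta\sqrt d$. Therefore

$$\mu(L,E)\le\mu_0:=K\theta\sqrt d\,\log^3r .$$

By Proposition 1, the origin is a convex combination of points of the finite set $(L+f)\cap2\mu_0E$. So Proposition 10 applies with $\beta=2\mu_0$, which does not depend on $C$. We obtain $\tilde z_h(f)\le K\theta\log^3r\,\sqrt{d/r}$. Dividing by the lower bound on $z(f)$ completes the proof. □

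## 7 Standard intersection cuts and the worst-case fraction

The third term of (4) does not involve $m$. It says that on every conic program, for most shifts, standard intersection cuts close a fraction $n^{-1/2}$ of the gap up to logarithms. When $m$ is unrestricted, polynomially many activations cannot improve this exponent.

**Theorem 13.** *Let $n=d+1\ge4$, and consider the conic program*

$$\min\{t:\ t\ge\sigma^Tu\ \text{ for all }\sigma\in\{-1,1\}^d,\ \ u\in\mathbb Z^d+f\}.$$

*Here $z_{LP}=0$. Outside a set of shifts of measure at most $e^{-d/8}$, we have $z(f)>0$ and, for all $h\ge0$,*

$$\bar z_h(f)\le\sqrt{32\log(n+h)/d}\ \,z(f).$$

*Proof.* The value $z(f)$ is the $\ell_1$-distance from $f$ to $\mathbb Z^d$. By Hoeffding's inequality it is at least $d/8$, except with probability at most $e^{-d/8}$.

Choose $u\in\mathbb Z^d+f$ at random as in Theorem 11. Each $\sigma^Tu$ satisfies $\mathbb Ee^{s\sigma^Tu}\le e^{s^2d/8}$. The maximum of at most $n+h$ such variables therefore has mean at most $\tau:=\sqrt{d\log(n+h)/2}$. It follows that $(0,\tau)$ is a convex combination of mixed integer points of each relaxation of level $h$. Hence $\bar z_h(f)\le\tau$. □

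Let $\phi(n,m,h)$ be the supremum of the numbers $\phi$ such that every conic program with $n$ variables and $m$ constraints satisfies $z_h(f)-z_{LP}\ge\phi\,(z(f)-z_{LP})$ on a set of shifts of measure at least $\frac12$. Corollary 8 and Theorems 11 and 13 combine as follows.

**Corollary 14.** *Up to factors polylogarithmic in $n$:*

*(a) if $m>n$ is polynomially bounded in $n$ and $\sqrt k\le h\le k$, then $\phi(n,m,h)$ equals $\sqrt{h/k}$;*

*(b) if $m>n$ is polynomially bounded in $n$, then $\phi(n,m,0)$ lies between $k^{-1/3}$ and $k^{-1/4}$;*

*(c) if $m\ge2^{n-1}$ and $h\ge0$ is polynomially bounded in $n$, then $\phi(n,m,h)$ equals $n^{-1/2}$.*

No guarantee that depends only on $n$, $m$ and $h$ can hold for all shifts. To see this, fix $h$, choose $d$ with $d+1+h<2^{d-1}$, and let $0<\delta<1$. Minimize $u_0$ over the integer points $(u_0,u)$ of the cone

$$\sum_{j=1}^d\big|u_j-\tfrac12\big|\le\frac{d-1}{2\delta}\,(u_0+\delta),$$

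written with $2^d$ linear inequalities. Its section at $u_0=0$ is cut out by the inequalities of the cropped cube of [10] and has no integer point. So $z_{LP}=-\delta$ and $z(0)\ge1$.

On that section, each inequality excludes exactly one point of $\{0,1\}^d$. Every relaxation of level $h$ therefore keeps a pair of opposite vertices of the cube, and its integer hull contains the center. Thus $\bar z_h(0)\le0$, and the fraction of the gap closed at $f=0$ is at most $\delta$.

\*

The results above describe the strength available in one round of cuts for a typical shift. They do not give an efficient separation routine, because the projection of Theorem 2 is not known to be computable in polynomial time. They also leave one range unsettled. For polynomially many constraints and $h$ well below $\sqrt k$, the guarantee and the examples do not match. For standard intersection cuts we have located the exponent only within $[\frac14,\frac13]$.
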